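# Polar Coded Computing: The Trade-off Between Successive Cancellation and Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathollahi and Mondelli showed that, with shifted-exponential workers, the normalized average execution time of polar codes is within $O(n^{-1/\mu})$ of that of MDS codes, where $\mu$ is an upper bound on the scaling exponent. For large kernels their bound is roughly $n^{-1/2}$. They conjectured the improvements $O(n^{-2/\mu})$ and $O(n^{-1})$. We disprove both conjectures, even when their codes are decoded by maximum likelihood (ML) instead of successive cancellation (SC). For any fixed kernel, any rate bounded away from $0$ and $1$, any information set and any precoding, we show that the gaps of the two decoders satisfy
$$(\Gamma_{\rm ML}+1/n)\,\Gamma_{\rm SC}^{\,\nu-1}\ge n^{-1-o(1)}.$$
Here $\nu=2$ is valid for every kernel, and $\nu=3.579$ for Arıkan's kernel. Conversely, convolutionally precoded polar codes attain this trade-off *(i)* for Arıkan's kernel, with $3.639$ in place of $3.579$, and *(ii)* for large random binary kernels, up to an arbitrarily small power of $n$.

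## I. Introduction

In coded distributed computing, a job is split into $k$ tasks, which are encoded and sent to $n$ workers. The job ends once the returned results can be decoded [1]. Maximum distance separable (MDS) codes need only $k$ results and are therefore optimal. Soleymani, Jamali and Mahdavifar [2] compared other codes with them through the normalized gap $\Gamma=nT_{\rm avg}-nT_{\rm avg}^{\rm MDS}$, and showed that random binary linear codes have $\Gamma=O(\log n/n)$.

Polar codes [3] are attractive in this setting because SC decoding is fast [4], [5]. Fathollahi and Mondelli [6] proved that $\Gamma=O(n^{-1/\mu})$ for suitably designed polar codes, where one may take $\mu=3.639$ [7]. Using the large kernels of [8], they obtained $O(n^{-1/(2+\delta)})$ for every $\delta>0$. They also conjectured that both exponents can be doubled, so that large-kernel polar codes would be as good as random codes.

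The analysis of [6] concerns SC decoding, but on erasures an ML decoder only has to solve a linear system. One may therefore hope for the conjectured rates under ML decoding, whatever happens under SC. The known converses do not exclude this. The bound of Hassani, Alishahi and Urbanke [9] concerns the sum of the Bhattacharyya parameters, and [10] compares list decoding with ML decoding. The $n^{-1/2}$ barrier of channel coding does not apply to $\Gamma$, as random codes show.

It has been observed numerically that moving the information set from the polar rule towards the Reed–Muller rule helps ML decoding and hurts SC decoding [11]. At the Reed–Muller end, optimal scaling under ML decoding on the erasure channel was recently proved [12]. Related design trade-offs at finite lengths are studied in [13], [14]. To our knowledge, no asymptotic law relating the two decoders over all information sets has been published.

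We prove such a law, for a fixed kernel and rates bounded away from $0$ and $1$. Let $\nu$ be a lower bound on the scaling exponent (Definition 1). Our results are the following.

- In Section III, we show that $\Gamma_{\rm SC}=\Omega(n^{-1/\nu})$ for every information set (Theorem 1).
- In Section IV, we prove the main result, $(\Gamma_{\rm ML}+1/n)\Gamma_{\rm SC}^{\nu-1}\ge n^{-1-o(1)}$ (Theorem 2). Hence no decoder achieves the conjectured rates on the codes of [6] (Corollary 1).
- In Section V, we show that polarization-adjusted convolutional (PAC) codes [15] nearly meet this bound along the whole trade-off curve, for Arıkan's kernel and for large random binary kernels (Theorem 3 and Corollary 2).

For the codes of [6], the bounds compare as follows, up to constant factors.

| Kernel | Upper bound [6] | Conjecture [6] | Lower bound, SC | Lower bound, ML |
|---|---|---|---|---|
| Arıkan, $\mu=3.639$ | $n^{-0.274}$ | $n^{-0.549}$ | $n^{-0.280}$ | $n^{-0.292}$ |
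| Large | $n^{-1/(2+\delta)}$ | about $n^{-1}$ | $n^{-1/2}$ | $n^{-1/2-\delta/4}$ |

## II. Preliminaries

We fix $\eta\in(0,1/4]$ and an invertible $\ell\times\ell$ kernel $K$, with $\ell\ge2$. The block length is $n=\ell^m$ and the rate is $R=k/n\in[2\eta,1-2\eta]$. Until Section V the field is arbitrary; in particular, it may be $\mathbb R$. The positive constants $c,C$ may change from line to line. They depend only on fixed parameters, and never on $n$ or on the code. We write $[t]=\{1,\dots,t\}$.

### A. Distributed Computing Model

As in [2], [6], the run-times $T_1,\dots,T_n$ are independent, with $\mathbb P(T_a>\tau)=e^{-\mu_{\rm s}(k\tau-1)}$ for $\tau\ge1/k$. Let $Y_j$ be the set of the first $j$ workers to finish. Let $X_p$ be the set of workers that have finished at the time $\tau$ for which $\mathbb P(T_a\le\tau)=p$. Thus $X_p$ is the set of unerased positions of a binary erasure channel of capacity $p$, and $X_p=Y_{|X_p|}$.

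The *overhead* $D$ of a decoder is the least integer such that the decoder succeeds on $Y_{k+D}$. The order in which the workers finish is independent of the sorted run-times. Moreover, the $j$-th smallest run-time has mean $\frac1k+\frac1{\mu_{\rm s}k}\sum_{i=n-j+1}^n\frac1i$. Therefore
$$\Gamma=\frac{1}{\mu_{\rm s}R}\,\mathbb E\sum_{i=n-k-D+1}^{n-k}\frac1i\ \ge\ \frac{\mathbb E[D]}{\mu_{\rm s}n}.\tag{1}$$
The same identity shows that, for $B\le(n-k)/2$,
$$\mathbb P(D>B)\le 3/n\quad\Longrightarrow\quad\Gamma\le C(B+\ln n)/n.\tag{2}$$

### B. Precoded Polar Codes

Let $G=K^{\otimes m}$. A code is specified by an information set $\mathcal I\subseteq[n]$ of size $k$ and an upper triangular precoder $M$ with unit diagonal. Its codewords are $\mathbf uG$, where $\mathbf u=\mathbf aM$ and $\mathbf a$ is supported on $\mathcal I$. Ordinary polar codes have $M$ equal to the identity, and PAC codes have $M$ Toeplitz. Every linear code $\mathcal C$ of length $n$ has this form [16], as one sees by putting a basis of $\mathcal CG^{-1}$ in echelon form.

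For $X\subseteq[n]$, restrict $G$ to the columns in $X$. Let $S(X)$ be the set of indices of the rows that are not in the span of the later rows. These are the $i$ for which $u_i$ is determined by $u_1,\dots,u_{i-1}$ and the results of the workers in $X$. The set $S(X)$ grows with $X$, and $|S(X)|=|X|$ because $G$ is invertible.

SC decoding succeeds on $X$ exactly when $\mathcal I\subseteq S(X)$. ML decoding succeeds exactly when no nonzero codeword vanishes on $X$. We denote their overheads by $D_{\rm SC}\ge D_{\rm ML}$ and their gaps by $\Gamma_{\rm SC}\ge\Gamma_{\rm ML}$.

Let $G_{>t,X}$ be the submatrix of $G$ with rows $t+1,\dots,n$ and columns $X$. Put
$$k_t=|\mathcal I\cap[t]|,\qquad N_t(X)=|S(X)\cap[t]|=|X|-\operatorname{rank}G_{>t,X}.\tag{3}$$
The rows after the $t$-th span a space that contains a subcode of dimension $k-k_t$. If ML decoding succeeds on $X$, then $\operatorname{rank}G_{>t,X}\ge k-k_t$. Taking $X=Y_{k+D_{\rm ML}}\supseteq Y_k$ gives
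$$D_{\rm ML}\ge N_t(Y_k)-k_t\qquad\text{for every }t.\tag{4}$$
This is a pathwise form of the chain-rule accounting used in [13].

### C. Channel Polarization

For $j\in[\ell]$, let $\phi_j(q)=\mathbb P(j\in S(X_q))$ at length $\ell$. These are increasing polynomials with $\phi_j(0)=0$ and $\phi_j(1)=1$, and
$$\sum_{j}\phi_j(q)=\ell q,\qquad \phi_j(q)\le1-(1-q)^\ell,\qquad \phi_1(q)=q^d.\tag{5}$$
Here $d\in[\ell]$ is the weight of the first column of $K^{-1}$; indeed, $1\in S(X)$ exactly when $X$ contains the support of that column. Arıkan's kernel has $\phi_1=q^2$ and $\phi_2=2q-q^2$ over every field.

Identify $[n]$, in lexicographic order, with the leaves of the $\ell$-ary tree of depth $m$. A node $v=j_1\cdots j_s$ has an interval $L_v$ of $n_v=\ell^{m-s}$ leaves below it. Its *capacity* and its *weight* are
$$q_v(p)=\phi_{j_s}\circ\cdots\circ\phi_{j_1}(p),\qquad w_v(p)=n_v\,q_v(p).$$
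By (5), the weight of a node is the sum of the weights of its children. Every segment $[t]$ is a disjoint union of at most $\ell m$ intervals $L_v$.

The factorization $G=K\otimes K^{\otimes(m-1)}$ splits the workers into $n/\ell$ groups of size $\ell$. The set $S(X)\cap L_j$ is the set $S$ at length $n/\ell$, evaluated on those groups in which index $j$ of the kernel is determined. Iterating gives the standard recursion [3], [8]:

**(P)** $S(X_p)\cap L_v$ is distributed as $S(X_{q_v(p)})$ at length $n_v$. In particular, its size is binomial with mean $w_v(p)$.

Finally, let
$$\rho_t(p)=\mathbb E N_t(X_p)=\sum_{i\le t}q_i(p).$$
*The function $\rho_t$ is convex.* Indeed, by (3), adding a worker $a\notin X$ increases $N_t$ by one if column $a$ of the last $n-t$ rows lies in the span of the columns $X$, and by zero otherwise. This event is increasing in $X$. The derivative $\rho_t'(p)$ is the sum over $a$ of its probability at $X=X_p\setminus\{a\}$, so $\rho_t'$ is nondecreasing.

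### D. Scaling Exponent

**Definition 1 (Bounds on the scaling exponent).** A number $\nu\ge2$ is a *lower bound* for $K$ if, for every compact $J\subset(0,1)$, there is $c>0$ such that
$$V_m(p):=\sum_{i=1}^n q_i(p)(1-q_i(p))\ge c\,n^{1-1/\nu}\qquad(m\ge0,\ p\in J).$$
A number $\mu\ge2$ is an *upper bound with parameter* $\beta\in(0,1)$ if
$$\sum_{i=1}^n\big(q_i(p)(1-q_i(p))\big)^\beta\le C\,n^{1-1/\mu}\qquad(m\ge0,\ p\in[0,1]).$$

The value $\nu=2$ is a lower bound for every kernel. To see this, let $X,X'$ be independent copies of $X_p$. Then
$$2V_m(p)=\mathbb E|S(X)\triangle S(X')|\ge\mathbb E\big||X|-|X'|\big|\ge c\sqrt n.$$

For particular kernels we use three published results, of which the first two are computer-assisted.

- **(F1)** For Arıkan's kernel, $\nu=3.579$ is a lower bound. This is the estimate $2^{-m}V_m\ge a^{m-m_0}2^{-m_0}V_{m_0}$ for $m\ge m_0$, with a fixed $m_0$ and $a\approx0.8239$ [9, Sec. IV].
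- **(F2)** For Arıkan's kernel, $\mu=3.639$ is an upper bound for every $\beta\in(0,1)$ [7, Lemma 6 and the proof of Theorem 2].
- **(F3)** Let $K$ be a uniformly random invertible binary kernel and $\beta=1/\ln\ell$. With probability tending to $1$ as $\ell\to\infty$, we have $\frac1n\sum_i(q_i(1-q_i))^\beta\le(C_0\ell^{-1/2}\ln\ell)^m$ for all $m$ and $p$, where $C_0$ is absolute [8, Lemmas 5 and 6]; see also [6, Appendix]. This gives upper bounds $\mu$ that tend to $2$ as $\ell\to\infty$.

## III. Average Execution Time under SC Decoding

The SC decoder can stop early only if the random set $S(Y_k)$ is close to the fixed set $\mathcal I$. The unpolarized channels prevent this.

**Theorem 1 (Lower bound for SC decoding).** *Let $\nu$ be a lower bound for $K$. For all sufficiently large $n$, every code satisfies $\mathbb E[D_{\rm SC}]\ge cn^{1-1/\nu}$, and hence $\Gamma_{\rm SC}\ge cn^{-1/\nu}$.*

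*Proof.* Both $\mathcal I$ and $S(Y_k)$ are $k$-subsets of $S(Y_{k+D_{\rm SC}})$, so their symmetric difference has size at most $2D_{\rm SC}$. Since $X_R$ and $Y_k$ are nested,
$$2D_{\rm SC}\ge|S(X_R)\triangle\mathcal I|-\big||X_R|-k\big|.\tag{6}$$
Each index $i$ lies in $S(X_R)\triangle\mathcal I$ with probability at least $q_i(1-q_i)$. Hence $2\mathbb E[D_{\rm SC}]\ge V_m(R)-\sqrt n/2$, which settles the case $\nu>2$.

For $\nu=2$, take $t=n/\ell$. The pair $(N_t(X_R),|X_R|)$ is a sum of $n/\ell$ bounded i.i.d. vectors, one for each group of workers. In a summand, the first coordinate takes two values and the second takes $\ell+1\ge3$ values. The covariance matrix is therefore nonsingular, uniformly in $R\in[2\eta,1-2\eta]$. By the central limit theorem, each of the two events
$$\Big\{\pm\big(N_t(X_R)-\rho_t(R)\big)\ge2\sqrt n,\quad\big||X_R|-k\big|\le\sqrt n\Big\}$$
has probability at least $c$. On one of them, $|N_t(X_R)-k_t|\ge2\sqrt n$, and then (6) gives $2D_{\rm SC}\ge\sqrt n$. The bound on $\Gamma_{\rm SC}$ follows from (1). ∎

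## IV. Extension to ML Decoding

An index in $S(X)\setminus\mathcal I$ supplies an equation that SC decoding discards. ML decoding can use this equation, but only to recover *earlier* information symbols; this is the content of (4). We will find a segment $[t]$ that holds many such surplus equations when SC decoding succeeds. We will also make sure that $N_t$ grows so slowly that the surplus was already present when the $k$-th worker finished. The mechanism is akin to the loss of capacity caused by sparse parity checks [17].

In this section $\nu$ is a lower bound for $K$, and $\alpha=1-1/\nu$. The first lemma provides the surplus, also for channels of very small capacity.

**Lemma 1 (No fixed set predicts $S$).** *Fix $\zeta\in(0,1/2)$. There are $c,A>0$ such that, at every length $N=\ell^s$, for all $q\in[A/N,1-\zeta]$ and all $\mathcal J\subseteq[N]$,*
$$\mathbb P\big(|S(X_q)\triangle\mathcal J|\ge c(Nq)^\alpha\big)\ge0.9.$$

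*Proof.* Take $A=400/\zeta$. We first show that
$$V_s(q)\ge c(Nq)^\alpha.\tag{7}$$
Stop each path from the root at its first node of capacity at least $1/(2\ell)$, or at its leaf if there is no such node. The weights of the stopping nodes sum to $Nq$. Their capacities are at most $1-\zeta$, since one step multiplies the capacity by at most $\ell$.

By Definition 1, a stopping node with $q_v\ge1/(2\ell)$ contributes to $V_s(q)$ at least
$$cn_v^\alpha\ge cw_v^\alpha\ge cw_v(Nq)^{\alpha-1}.$$
Any other stopping node is a leaf, and it contributes at least $w_v/2\ge\frac12w_v(Nq)^{\alpha-1}$. Summing proves (7).

Now let $F=|S(X_q)\triangle\mathcal J|$ and $\sigma^2=Nq(1-q)\ge400$. As in Theorem 1, $\mathbb EF\ge V_s(q)$. Adding a worker adds exactly one element to $S$, so the Efron–Stein inequality gives $\operatorname{Var}F\le\sigma^2$.

If $\mathbb EF\ge7\sigma$, Chebyshev's inequality gives $\mathbb P(F<\mathbb EF/2)\le4/49$. If $\mathbb EF<7\sigma$, we use $F\ge\big||X_q|-|\mathcal J|\big|$. The point masses of the binomial variable $|X_q|$ are at most $1/\sigma$, so
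$$\mathbb P(F<\sigma/40)\le\frac{\sigma/20+1}{\sigma}\le0.1.$$
In both cases, $F\ge\mathbb EF/280$ with probability at least $0.9$. ∎

This variance bound also locates the failure of the heuristic in [6]. For Arıkan's kernel, $F=|S(X_R)\triangle\mathcal I|$ has mean at least $cn^{0.72}$ and variance at most $n/4$, whereas success of SC decoding forces $F=|X_R|-k$. So the SC error probability at erasure probability $1-R$ tends to $1$. The symmetry $P_e(1-\epsilon,n)=1-P_e(\epsilon,n)$, used in [6] at $R=1/2$, would make it equal to $1/2$.

The second lemma provides a slowly growing segment at every scale. We prove it in the Appendix.

**Lemma 2 (Slow initial segments).** *Fix $\gamma>0$. There is $C$ such that, for all $m\ge1$, $p\in[\eta,1-\eta]$ and $1\le\theta<np$, there exist $t\in[n]$ and a node $v$ with $L_v\subseteq[t]$ satisfying*
$$\rho_t'(p)\le Cn^\gamma\theta,\qquad w_v(p)\ge\frac{\theta}{Cm},\qquad q_v(p)\le1-\eta^\ell.$$

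Roughly speaking, the surplus in $[t]$ is $\theta^\alpha$, while lowering $p$ by $\Delta$ removes only $\Delta\theta$ equations. The two quantities balance at $\theta=\Delta^{-\nu}$.

**Theorem 2 (Trade-off between the two decoders).** *Let $\nu$ be a lower bound for $K$, and fix $\varepsilon>0$. For all sufficiently large $n$, every information set and every precoder satisfy*
$$\big(\Gamma_{\rm ML}+1/n\big)\,\Gamma_{\rm SC}^{\,\nu-1}\ge n^{-1-\varepsilon}.$$

*Proof.* Set
$$\gamma=\frac{\varepsilon}{2\nu},\qquad\Delta=\frac{20\,\mathbb E[D_{\rm SC}]}{n}+\frac4{\sqrt n},\qquad\theta=(n^{2\gamma}\Delta)^{-\nu}.$$
By Theorem 1 and (1),
$$cn^{-1/\nu}\le\Delta\le C\,\Gamma_{\rm SC}.\tag{8}$$
In view of (1) and (8), it suffices to prove that
$$\mathbb E[D_{\rm ML}]+1\ge n^{-\gamma}\theta^\alpha=n^{-(2\nu-1)\gamma}\Delta^{1-\nu}.\tag{9}$$

This is trivial if $\theta\le n^\gamma$, so assume $\theta>n^\gamma$. Then $\Delta\le n^{-2\gamma}$, and $p_\pm=R\pm\Delta$ lie in $[\eta,1-\eta]$ for large $n$. By (8), we also have $\theta\le Cn^{1-2\gamma\nu}<np_+$. Let $t$ and $v$ be given by Lemma 2 at $p_+$, and put $B=c(\theta/m)^\alpha$ with $c$ small enough. Each of the following four events has probability at least $0.9$.

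1. $D_{\rm SC}\le n\Delta/2$. This follows from Markov's inequality.

2. $|X_{p_+}|\ge k+n\Delta/2$ and $|X_{p_-}|\le k$. Since $n\Delta^2\ge16$, Chebyshev's inequality bounds the probability of failure by $1/16+1/64$.

3. $|(S(X_{p_+})\triangle\mathcal I)\cap L_v|\ge B$. This follows from (P) and Lemma 1 with $\zeta=\eta^\ell$, because $w_v(p_+)\ge\theta/(Cm)\ge A$ for large $n$.

4. $N_t(X_{p_+})-N_t(X_{p_-})\le B/2$. The difference is nonnegative. By convexity of $\rho_t$, its mean is at most
$$2\Delta\,\rho_t'(p_+)\le Cn^\gamma\Delta\theta=Cn^{-\gamma}\theta^\alpha=o(B),$$
so Markov's inequality applies.

With probability at least $0.6$, all four events occur. The first two then give $\mathcal I\subseteq S(X_{p_+})$. Together with the third, this yields
$$N_t(X_{p_+})-k_t=\big|(S(X_{p_+})\setminus\mathcal I)\cap[t]\big|\ge B.$$
The second event also gives $X_{p_-}\subseteq Y_k$. By (4) and the fourth event,
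$$D_{\rm ML}\ge N_t(X_{p_-})-k_t\ge B/2.$$
Thus $\mathbb E[D_{\rm ML}]\ge0.3B\ge n^{-\gamma}\theta^\alpha$ for large $n$, which proves (9). ∎

**Corollary 1 (Both conjectures fail for every decoder).** *The following hold for all sufficiently large $n$.*

*(i) For Arıkan's kernel, any sequence of codes with $\Gamma_{\rm SC}=O(n^{-1/3.639})$ has $\Gamma_{\rm ML}\ge n^{-0.292}$.*

*(ii) For any fixed kernel and $\delta\in(0,1)$, any sequence of codes with $\Gamma_{\rm SC}=O(n^{-1/(2+\delta)})$ has $\Gamma_{\rm ML}\ge n^{-1/2-\delta/4}$.*

*In particular, (i) applies to the codes of [6, Corollary 1] with $\mu\le3.639$, and (ii) applies to those of [6, Theorem 2].*

*Proof.* For (i), apply Theorem 2 with (F1), and note that $1-2.579/3.639<0.292$. For (ii), take $\nu=2$ and note that $1/(2+\delta)>1/2-\delta/4$. The upper bounds of [6] come from the union bound for SC decoding, so they are bounds on $\Gamma_{\rm SC}$. ∎

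## V. Attaining the Trade-off

We now work over $\mathbb F_2$. The construction has two steps. We design a polar code for capacity $R+\Delta$ and keep the *first* $k$ reliable indices, rather than the $k$ most reliable ones. We then precode with a random convolution.

Let $\mu$ be an upper bound for $K$ with parameter $\beta$, and put $\bar\alpha=1-1/\mu\ge1/2$. Let $b\ge1$ be the number of $j$ with $\phi_j'(0)>0$. Equivalently, $b$ is the number of rows of $K$ that contain the last $1$ of some column. Define
$$\omega_0=2\beta+\log_\ell b,\qquad\mathcal G(p)=\{i:q_i(p)\ge1-n^{-2}\}.$$
The next lemma compares the number of reliable indices in each initial segment with the capacity of that segment.

**Lemma 3 (Reliable indices in a segment).** *Fix $\omega'>\omega_0$. For all sufficiently large $n$, all $p\in(0,1)$ and all $t\in[n]$,*
$$|\mathcal G(p)\cap[t]|\ge\rho_t(p)-n^{\omega'}\rho_t(p)^{\bar\alpha}.$$

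*Proof.* Choose $\kappa>b$ with $2\beta+\log_\ell\kappa<\omega'$. Let $W_s(q)=\sum_iq_i(q)(1-q_i(q))^\beta$, where the sum is over the leaves at length $\ell^s$. We claim that, for a constant $C'$,
$$W_s(q)\le C'\kappa^s(\ell^sq)^{\bar\alpha}.\tag{10}$$
Each ratio $\phi_j(q)/(\ell q)$ is at most $1$, and all but $b$ of them tend to $0$ with $q$. Hence there is $\xi>0$ such that $\sum_j(\phi_j(q)/(\ell q))^{\bar\alpha}\le\kappa$ for $q\le\xi$.

For $s=0$, (10) holds if $C'\ge1$. For $q>\xi$ and any $s$, it follows from Definition 1 if $C'$ is large enough. For $q\le\xi$, induction on $s$ gives
$$W_s(q)=\sum_jW_{s-1}(\phi_j(q))\le C'\kappa^{s-1}(\ell^sq)^{\bar\alpha}\sum_j\Big(\frac{\phi_j(q)}{\ell q}\Big)^{\bar\alpha}\le C'\kappa^s(\ell^sq)^{\bar\alpha}.$$
This proves (10).

Split $[t]$ into at most $\ell m$ intervals $L_v$, each of weight at most $\rho_t(p)$. For $i\notin\mathcal G(p)$, we have $n^{2\beta}(1-q_i)^\beta\ge1$. Therefore
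$$\rho_t(p)-|\mathcal G(p)\cap[t]|\le\sum_{i\le t,\ i\notin\mathcal G(p)}q_i(p)\le n^{2\beta}\,\ell m\,C'\kappa^m\rho_t(p)^{\bar\alpha},$$
and the lemma follows from the choice of $\kappa$. ∎

**Theorem 3 (Upper bounds for PAC codes).** *Let $K$ be binary, let $\mu$ be an upper bound with parameter $\beta$, and fix $\omega>\omega_0$. For all sufficiently large $n$ and every $\Delta\in[n^{-1/\mu+\omega},\eta/2]$, there is a PAC code of rate $R$ with*
$$\Gamma_{\rm SC}\le C\Delta,\qquad\Gamma_{\rm ML}\le n^{-1+\mu\omega}\Delta^{1-\mu},$$
*where $C$ does not depend on $\Delta$.*

*Proof.* Fix $\omega'\in(\omega_0,\omega)$, and put $\Lambda=n^{\omega'}$, $p=R+\Delta$ and $p'=R+\Delta/2$. Lemma 3 gives $|\mathcal G(p)|\ge np-\Lambda n^{\bar\alpha}\ge k$. Let $\mathcal I$ consist of the $k$ smallest elements of $\mathcal G(p)$.

First, consider SC decoding. By the union bound, $\mathcal I\subseteq S(X_p)$ with probability at least $1-1/n$. Since $n\Delta^2\ge n^{2\omega}$, Hoeffding's inequality gives $|X_p|\le k+2n\Delta$ with probability at least $1-1/n$. By (2), $\Gamma_{\rm SC}\le C\Delta$ for every precoder.

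Next, we bound the surplus in every segment. Write $\rho=\rho_t(p)$. Convexity and $\rho_t(0)=0$ give
$$\rho_t(p')\le(p'/p)\rho\le(1-\Delta/2)\rho.$$
There are at most $2n$ nodes. By (P) and Bernstein's inequality, with probability at least $1-1/n$ every node $v$ satisfies
$$|S(X_{p'})\cap L_v|\le w_v(p')+C\big(\sqrt{w_v(p')}+1\big)\ln n.$$
Sum this over the at most $\ell m$ intervals that form $[t]$. Since $\bar\alpha\ge1/2$, we obtain, for large $n$ and all $t$,
$$N_t(X_{p'})\le(1-\Delta/2)\rho+\Lambda(\rho^{\bar\alpha}+1).$$
For $t\in\mathcal I$, we have $k_t=|\mathcal G(p)\cap[t]|$. Lemma 3 then yields
$$N_t(X_{p'})-k_t\le\Lambda+2\Lambda\rho^{\bar\alpha}-\Delta\rho/2\le B:=(4\Lambda)^\mu\Delta^{1-\mu}.$$
For the last step, note that $\Lambda\le B/2$. Also, $2\Lambda\rho^{\bar\alpha}$ is at most $\Delta\rho/2$ if $\rho\ge(4\Lambda/\Delta)^\mu$, and at most $B/2$ otherwise.

Put $j=k+\lceil2B\rceil$. We have $B/(n\Delta)\le4^\mu n^{\mu(\omega'-\omega)}\to0$, so $j\le k+n\Delta/4$ for large $n$. By Hoeffding's inequality, $Y_j\subseteq X_{p'}$ with probability at least $1-1/n$. Hence, with probability at least $1-2/n$,
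$$N_t(Y_j)-k_t\le B\qquad\text{for all }t\in\mathcal I.\tag{11}$$

Finally, we average over precoders, grouping messages by their first nonzero position as in [18]. Let $g_1,g_2,\dots$ be independent uniform bits, and set $u_i=a_i+\sum_{s=1}^{i-1}g_sa_{i-s}$. Fix a set $Y_j$ that satisfies (11).

For $t\in\mathcal I$, there are $2^{k-k_t}$ messages whose first $1$ is at position $t$. For each of them, $u_{t+s}$ equals $g_s$ plus a function of $g_1,\dots,g_{s-1}$. So $(u_{t+1},\dots,u_n)$ is uniform, while $u_1,\dots,u_t$ are fixed. By (3), the codeword vanishes on $Y_j$ with probability at most $2^{N_t(Y_j)-j}$. Thus ML decoding fails on $Y_j$ with probability at most
$$\sum_{t\in\mathcal I}2^{\,k-j+N_t(Y_j)-k_t}\le n2^{-B}\le1/n.$$
Some choice of $g$ therefore has $\mathbb P(D_{\rm ML}>\lceil2B\rceil)\le3/n$. By (2), this code has $\Gamma_{\rm ML}\le CB/n\le n^{-1+\mu\omega}\Delta^{1-\mu}$. ∎

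To combine Theorems 2 and 3, let $\Gamma^*_n(x)$ be the smallest $\Gamma_{\rm ML}$ among all binary linear codes of length $n$ and rate $R$ that have $\Gamma_{\rm SC}\le n^{-x}$.

**Corollary 2 (The trade-off curve).**

*(i) For Arıkan's kernel and fixed $x\in(0,1/3.639)$,*
$$n^{-1+2.579x-o(1)}\le\Gamma_n^*(x)\le n^{-1+2.639x+o(1)}.$$

*(ii) Fix $x\in(0,1/2)$ and $\delta>0$. With probability tending to $1$ as $\ell\to\infty$, a uniformly random invertible binary kernel satisfies, for all sufficiently large $n=\ell^m$,*
$$n^{-1+x-\delta}\le\Gamma_n^*(x)\le n^{-1+x+\delta}.$$

*Proof.* The lower bounds follow from Theorem 2, where the term $1/n$ is negligible because $x>0$. For the upper bounds, apply Theorem 3 with $\Delta=n^{-x}/C$.

In (i), we have $b=1$, and (F2) allows $\beta$, and hence $\omega$, to be arbitrarily small.

In (ii), each column of $K$ is a uniform nonzero vector, so its last $r$ entries all vanish with probability at most $2^{-r}$. Therefore $b\le\lceil2\log_2\ell\rceil$ with probability at least $1-1/\ell$. Together with (F3), this gives $\mu\to2$ and $\omega_0\to0$ as $\ell\to\infty$. ∎

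The conjectured rates can thus be reached by changing the code, at a definite cost. For Arıkan's kernel, an ML gap of $n^{-2/3.639}$ is compatible with an SC gap of $n^{-0.170}$, but not with one of $n^{-0.175}$. For any fixed kernel, an ML gap of $n^{-1+o(1)}$ forces $\Gamma_{\rm SC}\ge n^{-o(1)}$.

## VI. Conclusion

The bounds of Fathollahi and Mondelli are close to optimal for their codes, whatever the decoder. For Arıkan's kernel, the exponent $0.274$ cannot be raised beyond $0.292$. For their large-kernel codes, the limiting exponent is exactly $1/2$. These facts are the endpoints of a trade-off between SC and ML decoding, which PAC codes nearly attain.

For Arıkan's kernel, the remaining slack in the exponents comes entirely from the difference between the values $3.579$ and $3.639$ in (F1) and (F2). Our results do not cover kernels that grow with $n$, and we make no claim on the complexity of ML decoding beyond Gaussian elimination. We do not know whether the trade-off can be attained without precoding.

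## References

[1] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[2] M. Soleymani, M. V. Jamali, and H. Mahdavifar, "Coded computing via binary linear codes: Designs and performance limits," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, 2021.

[3] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[4] B. Bartan and M. Pilanci, "Straggler resilient serverless computing based on polar codes," in *Proc. Allerton Conf.*, 2019.

[5] M. Pilanci, "Computational polarization: An information-theoretic method for resilient computing," arXiv:2109.03877, 2021.

[6] D. Fathollahi and M. Mondelli, "Polar coded computing: The role of the scaling exponent," arXiv:2201.10082, 2022.

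[7] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[8] A. Fazeli, H. Hassani, M. Mondelli, and A. Vardy, "Binary linear codes with optimal scaling: Polar codes with large kernels," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, 2021.

[9] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[10] M. Mondelli, S. H. Hassani, and R. Urbanke, "Scaling exponent of list decoders with applications to polar codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

[11] M. Mondelli, S. H. Hassani, and R. Urbanke, "From polar to Reed–Muller codes: A technique to improve the finite-length performance," arXiv:1401.3127, 2014.

[12] H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, "Optimal finite-length scaling for Reed–Muller codes on the BEC," arXiv:2612.22719, 2026.

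[13] M. C. Coşkun and H. D. Pfister, "An information-theoretic perspective on successive cancellation list decoding and polar code design," arXiv:2103.16680, 2021.

[14] V. Miloslavskaya, "Pareto-optimal frozen sets for polar codes under SCL decoding with any list size: Trade-offs between ML performance and SCL complexity bounds," arXiv:2612.38424, 2026.

[15] E. Arıkan, "From sequential decoding to channel polarization and back again," arXiv:1908.09594, 2019.

[16] P. Trifonov and V. Miloslavskaya, "Polar subcodes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 2, 2016.

[17] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[18] Y. Li, H. Zhang, R. Li, J. Wang, G. Yan, and Z. Ma, "On the weight spectrum of pre-transformed polar codes," in *Proc. IEEE ISIT*, 2021.

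## Appendix

*Proof of Lemma 2.* All capacities and weights are evaluated at $p$. Define
$$e_j(q)=\frac{q\,\phi_j'(q)}{\phi_j(q)},\qquad\pi_v=\frac{p\,q_v'(p)}{q_v(p)}.$$
The root has $\pi=1$, and the chain rule gives $\pi_{vj}=\pi_v\,e_j(q_v)$. Each $\phi_j$ is a nonnegative combination of the polynomials $q^h(1-q)^{\ell-h}$, so $0\le e_j\le\ell$.

There is $\xi\in(0,\eta)$ such that
$$e_j(q)\le\Big(\frac{\ell^2q}{\phi_j(q)}\Big)^{\gamma/2}\qquad\text{for all }j\text{ and }0<q\le\xi.\tag{12}$$
Indeed, if $\phi_j'(0)>0$, the left side tends to $1$ as $q\to0$, while the right side is at least $\ell^{\gamma/2}$. If $\phi_j'(0)=0$, the right side tends to infinity. Put $c_0=(\xi/\ell)^\ell$.

*The path.* Let $i$ be the first index with $\rho_i(p)>\theta$, and let $v_0,\dots,v_m$ be the path from the root to $i$. Let $\lambda_s$ be the total weight of the leaves that precede $L_{v_s}$. Then
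$$\lambda_s\le\theta<\lambda_s+w_{v_s}.\tag{13}$$
Let $r$ be the first $s$ for which $w_{v_s}\le\theta$ or $\lambda_s\ge c_0\theta$. The root satisfies neither condition, and a leaf has weight at most $1\le\theta$. Hence $1\le r\le m$.

We claim that, for $1\le s<r$, either $v_s$ is the first child of $v_{s-1}$, or $q_{v_{s-1}}\le\xi/\ell$. If both failed, the first child of $v_{s-1}$ would precede $v_s$, and (5) would give
$$\lambda_s\ge w_{v_{s-1}}\,\frac{q_{v_{s-1}}^{\,d-1}}{\ell}\ge\theta\,\frac{(\xi/\ell)^{\ell-1}}{\ell}\ge c_0\theta.$$
This contradicts $s<r$.

Since $\phi_1(q)\le q$ and $\phi_j(q)\le\ell q$, the claim implies $q_{v_s}\le\max\{q_{v_{s-1}},\xi\}$ for $1\le s<r$. So the capacities along $v_0,\dots,v_{r-1}$ are at most $p$, and this part of the path has two phases, either of which may be empty. In the first, each step starts at a capacity above $\xi$ and goes to the first child. In the second, all capacities are at most $\xi$.

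*The derivatives.* If the first phase has $h\ge1$ steps, then $p^{d^{h-1}}>\xi$. This phase therefore multiplies $\pi$ by
$$d^h\le\ell\,\frac{\ln\xi}{\ln(1-\eta)}.$$
By (12), a step $v_{s-1}\to v_s$ of the second phase multiplies $\pi$ by at most $(\ell\,w_{v_{s-1}}/w_{v_s})^{\gamma/2}$. These factors telescope. Since $1\le w_{v_s}\le n$ for $s<r$, their product is at most $(\ell^m\cdot n)^{\gamma/2}=n^\gamma$.

Hence $\pi_{v_s}\le Cn^\gamma$ for all $s<r$. Taking one more step and using (5), we find that every child $v$ of one of $v_0,\dots,v_{r-1}$ satisfies
$$\pi_v\le Cn^\gamma,\qquad q_v\le1-\eta^\ell.\tag{14}$$

*The segment.* Let $\mathcal U$ consist of the earlier siblings of $v_1,\dots,v_r$, together with $v_r$ itself if $w_{v_r}\le\theta$. It has at most $\ell m$ nodes, all of which satisfy (14), and their intervals partition an initial segment $[t]$.

If $w_{v_r}\le\theta$, then (13) gives $\theta<\rho_t(p)\le2\theta$. Otherwise, $\rho_t(p)=\lambda_r\in[c_0\theta,\theta]$. In both cases,
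$$\rho_t'(p)=\frac1p\sum_{v\in\mathcal U}\pi_vw_v\le Cn^\gamma\theta,$$
and the heaviest node of $\mathcal U$ has weight at least $c_0\theta/(\ell m)$. This node and this $t$ have the required properties. ∎
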